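# Cone Superadditivity and Second-Order Directional Derivatives of Marginal Values in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic programs with complete linear recourse, random right-hand side and a non-empty bounded solution set. The first stage is convex, has data with locally Lipschitz second derivatives, and satisfies Slater's condition. If the expected recourse function has one-sided second derivatives along critical rays, then the marginal value has a second-order directional derivative, possibly $-\infty$, in every convex direction, and a min-max formula holds. The hypothesis is satisfied, for instance, by every log-concave density. Strong convexity, quadratic growth, Lipschitz stability of solutions and smoothness of the recourse function are not needed. For a linear-quadratic first stage the hypothesis is also necessary, and we characterize when all these derivatives are finite.

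**Keywords.** Two-stage stochastic programs, marginal values, second-order directional derivatives, cone superadditivity, sensitivity analysis

**Mathematics Subject Classification:** 90C15, 90C31

## 1 Introduction

This paper is concerned with the recourse model

$$\min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

$$Q_\mu(\chi)=\int_{\mathbb R^s}\tilde Q(z-\chi)\,\mu(dz),\tag{1.2}$$

$$\tilde Q(t)=\min\{q^\top y:Wy=t,\ y\ge0\}.\tag{1.3}$$

The cost $g:\mathbb R^m\to\mathbb R$ is convex, $C\subset\mathbb R^m$ is closed and convex, $A$ and $W$ are fixed matrices, and $\mu$ is a Borel probability measure on $\mathbb R^s$. Throughout we impose

(A1) $\{Wy:y\ge0\}=\mathbb R^s$,

(A2) $M_D:=\{u:W^\top u\le q\}\ne\emptyset$,

(A3) $\int\|z\|\,\mu(dz)<\infty$.

Then $Q_\mu$ is real-valued and convex. Let $\varphi(Q)$ and $\psi(Q)$ be the optimal value and the solution set of (1.1) with $Q$ in place of $Q_\mu$. We are interested in

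$$\varphi''(Q_\mu;v)=\lim_{t\to0+}t^{-2}\big(\varphi(Q_\mu+tv)-\varphi(Q_\mu)-t\varphi'(Q_\mu;v)\big).\tag{1.4}$$

Dentcheva, Römisch and Schultz [4, Theorem 3.6] computed this limit for convex $v$ and non-empty bounded $\psi(Q_\mu)$ under four further hypotheses. They require $g$ to be quadratic, $C$ to be polyhedral, and $Q_\mu$ to be strongly convex near $A\psi(Q_\mu)$ and twice continuously differentiable at the unique point of that set. Dentcheva and Römisch [3] developed the theory further, including semiderivatives and derivatives of solution sets. Their second-order analysis rests on Lipschitz behaviour of solution sets and on quadratic growth.

Growth conditions play the same role in general perturbation theory; see [2], and [1] for smooth convex programs with multiple solutions. Without them one has the classical upper estimates for (1.4), cf. [2], [14]. The conjugacy of second epi-derivatives [11, Chapter 13] concerns limits in which the direction may vary, and it does not determine (1.4) in degenerate cases.

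We show that recourse models need no growth condition at all. Assume that $\psi(Q_\mu)$ is non-empty and bounded.

- Let the first stage have convex $C^{2,1}$ data and a Slater point. If $Q_\mu$ has one-sided second derivatives along critical rays, then (1.4) exists in $[-\infty,0]$ and is given by an explicit formula (Theorem 3.4). The set $A\psi(Q_\mu)$ need not be a singleton.
- For quadratic $g$ and polyhedral $C$, this condition is necessary and sufficient for (1.4) to exist in all convex directions. We also give a necessary and sufficient condition for all these limits to be finite (Theorem 3.6).
- For such a first stage and a histogram density, we find the exact leading term of the remainder even when (1.4) equals $-\infty$ (Corollary 3.7).

The formula is false for general convex functions in place of $Q_\mu$ (Example 3.9). It holds for recourse functions because they are *cone superadditive*. This notion comes from nonlinear integer programming; see Murota, Saito and Weismantel [9] and Kobayashi, Murota and Weismantel [8]. Hemmecke and Schultz [6] exploit a related scenario-independent finiteness property in stochastic integer programming. Our contribution is to use cone superadditivity as a substitute for growth conditions in second-order sensitivity analysis. We treat fixed directions $v$ only, and we do not differentiate solution sets.

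Section 2 establishes cone superadditivity of $Q_\mu$ and gives verifiable conditions for its one-sided second derivatives to exist. Section 3 contains the results on $\varphi$.

## 2 Cone Superadditivity

For a real-valued convex function $F$ we write

$$R_F(x;y)=F(x+y)-F(x)-F'(x;y)\ge0,\qquad F''(x;y)=\lim_{t\to0+}t^{-2}R_F(x;ty),$$

whenever the limit exists in $[0,\infty]$. For smooth $F$ it equals $\frac12\langle\nabla^2F(x)y,y\rangle$.

Let $E\subset\mathbb R^n$ be finite. Vectors $a,b$ are *$E$-conformal* if $\langle e,a\rangle\langle e,b\rangle\ge0$ for all $e\in E$. The *cells* of $E$ are the polyhedral cones $\{y:\epsilon_e\langle e,y\rangle\ge0,\ e\in E\}$ with $\epsilon_e\in\{-1,1\}$. They cover $\mathbb R^n$, and any two vectors in one cell are conformal. A convex function $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *$E$-superadditive* if

$$F(x+a)+F(x+b)\le F(x)+F(x+a+b)\tag{2.1}$$

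for all $x$ and all $E$-conformal $a,b$. This property persists when $E$ is enlarged. We call $F$ *cone superadditive* if (2.1) holds for some finite $E$.

Two examples show what this property allows and what it prevents.

**Example 2.1** Let $\tilde Q(t)=|t_1|+|t_2|$. Let $z_1$ be uniform on $[-1,1]$, and let $z_2$ have the density $4|\tau|$ on $[-\frac12,\frac12]$, as in [4, Example 2.1]. Near the origin,

$$Q_\mu(\chi)=\tfrac56+\tfrac12\chi_1^2+\tfrac43|\chi_2|^3.$$

Quadratic growth fails. Still, moving in the flat direction $\chi_2$ cannot reduce the cost of a move in $\chi_1$.

**Example 2.2** The convex function

$$Q(\chi)=\chi_2^6+\max_{0\le\tau\le1}\{\tau\chi_1-\tau^{3/2}\chi_2-\tfrac12\tau^2\}$$

has the unique minimizer $0$ on $\mathbb R^2_+$. Substituting $\tau=t\sigma$ shows that $Q'(0;y)=0$ and $Q''(0;y)=\frac12y_1^2$ for $y\ge0$. At $\chi(t)=(t+\frac32t^{5/6},\,t^{1/3})$, $0<t<1$, the maximum is attained at $\tau=t$, and

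$$Q(\chi(t))=\tfrac32t^2+\tfrac12t^{11/6}=o(\chi_1(t)^2).$$

Here moving in the flat direction takes $Q$ far below its second-order model.

Parts (a) and (b) of the next lemma are the familiar source of superadditive functions, cf. [8], [9]. Part (c) carries the property over to recourse problems.

**Lemma 2.3**

*(a) If $\theta:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex, then $\theta(\langle e,\cdot\rangle)$ is $\{e\}$-superadditive.*

*(b) Finite sums of cone superadditive functions are cone superadditive. If $F$ is $E$-superadditive, then $x\mapsto F(Bx+c)$ is $B^\top E$-superadditive. A real-valued integral of $E$-superadditive functions is $E$-superadditive.*

*(c) If $F(x,y)$ is $E$-superadditive and $G(x)=\inf_yF(x,y)>-\infty$ for all $x$, then $G$ is $E'$-superadditive for a finite set $E'$ depending only on $E$.*

**Proof:** If $\alpha\beta\ge0$, then $u+\alpha$ and $u+\beta$ are convex combinations of $u$ and $u+\alpha+\beta$ with interchanged weights. This gives (a). Part (b) is immediate.

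For (c), put

$$B(w)=\{u:\langle e,u\rangle\text{ lies between }0\text{ and }\langle e,w\rangle\text{ for all }e\in E\}.$$

Only the right-hand sides of the inequalities defining $B(w)$ depend on $w$. By Fourier–Motzkin elimination, the projection of $B(w)$ onto the $x$-space is therefore described by inequalities with normals in a finite set $E'$ independent of $w$.

Let $a,b$ be $E'$-conformal, take any $x,y,y'$, and set $w=(a+b,y'-y)$. The projection of $B(w)$ contains $0$ and $a+b$. For each $e'\in E'$, the number $\langle e',a\rangle$ lies between $0$ and $\langle e',a+b\rangle$. Hence the projection also contains $a$, so some $u=(a,c)$ lies in $B(w)$. The vectors $u$ and $w-u$ are $E$-conformal, which gives

$$G(x+a)+G(x+b)\le F((x,y)+u)+F((x,y)+w-u)\le F(x,y)+F(x+a+b,y').$$

Take the infimum over $y$ and $y'$. □

In particular, convex quadratic functions and indicator functions of polyhedra are cone superadditive.

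**Theorem 2.4** *Assume (A1) and (A2). There is a finite set $E$, depending only on $W$, such that $Q_\mu$ is $E$-superadditive for every $\mu$ satisfying (A3).*

**Proof:** Add the indicator functions of the constraints to the objective in (1.3). The result is a sum of convex functions of the single linear forms $y_j$ and $(Wy-t)_i$. Apply Lemma 2.3 to pass to $\tilde Q$, and then to $Q_\mu$. □

**Lemma 2.5** *Let $F$ be real-valued and $E$-superadditive, let $K$ be a cell of $E$, and fix $x$. Then $F'(x;\cdot)$ is additive on $K$. The function $R_F(x;\cdot)$ is convex on $K$, and*

$$R_F(x;a)\le R_F(x;a)+R_F(x;b)\le R_F(x;a+b)\qquad(a,b\in K).\tag{2.2}$$

**Proof:** Applying (2.1) to $ta,tb$ and letting $t\to0+$ gives $F'(x;a)+F'(x;b)\le F'(x;a+b)$. Sublinearity gives the opposite inequality. Subtracting this additive, positively homogeneous function from $F(x+\cdot)-F(x)$ yields the remaining assertions. □

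We next turn to the existence of $Q_\mu''$. Let $d_1,\dots,d_l$ be the vertices of the polytope $M_D$ and $K_1,\dots,K_l$ their normal cones, so that $\tilde Q(t)=\langle d_i,t\rangle$ on $K_i$. Let $\mathcal N$ be the set of pairs $i<j$ for which $[d_i,d_j]$ is an edge. For such a pair, the *wall* $K_{ij}=K_i\cap K_j$ has dimension $s-1$ and is orthogonal to $d_i-d_j$. Below, $dw$ denotes $(s-1)$-dimensional measure on a wall.

Second derivatives of $Q_\mu$ for smooth distributions are classical (cf. [12], [15]), and a similar wall formula appears in [16]. We need a one-sided version.

**Theorem 2.6** *Assume (A1)–(A3), let $\mu$ have a Borel density $\Theta$, and let $\chi,h\in\mathbb R^s$.*

*(a) Suppose that $\Theta(z)\le\kappa(1+\|z\|)^{-s}$ for some $\kappa$, and that $\Theta_h(z)=\lim_{\tau\to0+}\Theta(z+\tau h)$ exists for all $z$. Then*

$$Q_\mu''(\chi;h)=\frac12\sum_{(i,j)\in\mathcal N}\frac{\langle d_i-d_j,h\rangle^2}{\|d_i-d_j\|}\int_{K_{ij}}\Theta_h(\chi+w)\,dw<\infty.$$

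*(b) Suppose that $\Theta$ is a histogram, that is, a finite linear combination of characteristic functions of polytopes. Then, for small $t\ge0$, $R_{Q_\mu}(\chi;th)$ is a polynomial in $t$ of degree at most $s+1$ that is divisible by $t^2$.*

**Proof:** Since $\tilde Q$ is Lipschitz, directional differentiation commutes with the integral in (1.2). Thus

$$R_{Q_\mu}(\chi;th)=\int R_{\tilde Q}(\zeta;-th)\,\Theta(\chi+\zeta)\,d\zeta.$$

Almost every $\zeta$ is interior to some $K_i$ and is such that the line $\tau\mapsto\zeta-\tau h$ meets the boundaries of the $K_i$ only transversally, at relative interior points of walls. When the line crosses $K_{ij}$, the slope of $\tilde Q$ along it jumps by $|\langle d_i-d_j,h\rangle|$. A crossing at $\tau\in(0,t)$ therefore contributes $(t-\tau)|\langle d_i-d_j,h\rangle|$ to $R_{\tilde Q}(\zeta;-th)$.

The substitution $\zeta=w+\tau h$, $w\in K_{ij}$, has Jacobian $|\langle d_i-d_j,h\rangle|/\|d_i-d_j\|$. We obtain

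$$R_{Q_\mu}(\chi;th)=\sum_{(i,j)\in\mathcal N}\frac{\langle d_i-d_j,h\rangle^2}{\|d_i-d_j\|}\int_0^t(t-\tau)\int_{K_{ij}}\Theta(\chi+\tau h+w)\,dw\,d\tau,$$

where walls parallel to $h$ are omitted. Part (a) follows by dominated convergence.

In case (b), the inner integral is a linear combination of volumes of parallel slices of polytopes in $\mathbb R^s$. Between consecutive vertex levels, such a volume is a polynomial in $\tau$ of degree at most $s-1$. □

Part (a) applies to every log-concave density, since such a density decays exponentially and is unimodal on lines. It also applies to histograms and to continuous densities with the stated decay. For finitely supported $\mu$ we have $Q_\mu''=0$. Since $Q_\mu$ is linear in $\mu$, the derivative $Q''_\mu$ also exists for finite mixtures of all these distributions.

## 3 Directional Derivatives of Marginal Values

Throughout this section, (A1)–(A3) hold and $\psi:=\psi(Q_\mu)$ is non-empty and bounded. We put $f=g+Q_\mu\circ A$. On the first stage we impose

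(A4) $C=\{x\in P:g_j(x)\le0,\ j\in J\}$, where $P$ is a polyhedron and $J$ is finite, possibly empty. The functions $g$ and $g_j$ are convex on $\mathbb R^m$ and have locally Lipschitz second derivatives. Some $x^\circ\in P$ satisfies $g_j(x^\circ)<0$ for all $j\in J$.

A special case, with $P=C$ and $J=\emptyset$, is

(A4)\* $g$ is convex quadratic and $C$ is polyhedral.

Under Slater's condition, a convex program with finite value has Lagrange multipliers [10, Theorem 28.2]. Hence

$$\Lambda=\Big\{\lambda\in\mathbb R^J_+:\inf_P\Big(f+\sum_j\lambda_jg_j\Big)=\varphi(Q_\mu)\Big\}$$

is non-empty, and it is compact. For $\lambda\in\Lambda$, each $x\in\psi$ minimizes $f+\sum_j\lambda_jg_j$ on $P$ and satisfies $\lambda_jg_j(x)=0$. The tangent cone and the critical cone at $x\in\psi$ are

$$T(x)=\{y\in T_P(x):\nabla g_j(x)y\le0\text{ whenever }g_j(x)=0\},\qquad S(x)=\{y\in T(x):f'(x;y)=0\},$$

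where $T_P(x)$ is the tangent cone to $P$. Note that $C-x\subset T(x)$ and that $f'(x;\cdot)\ge0$ on $T(x)$. Our only second-order hypothesis on $Q_\mu$ is

(A5) $Q_\mu''(Ax;Ay)$ exists in $[0,\infty]$ for all $x\in\psi$ and $y\in S(x)$.

It holds automatically for the distributions listed after Theorem 2.6.

Call $v:\mathbb R^s\to\mathbb R$ *admissible* if $v+cQ_\mu$ is convex for some $c\ge0$. Convex functions and contamination directions $Q_\nu-Q_\mu$ are admissible. Define

$$\psi_v=\operatorname{argmin}\{v(Ax):x\in\psi\},\qquad\Delta_v(t)=\varphi(Q_\mu+tv)-\varphi(Q_\mu)-t\min_{x\in\psi}v(Ax)\le0.$$

It is convenient to work with the convex function $p=v\circ A+cf$ and with

$$\Phi(t)=\inf_C(f+tp),\qquad\Delta(t)=\Phi(t)-\Phi(0)-t\min_\psi p.$$

The minimizers of $p$ on $\psi$ are the points of $\psi_v$, and $p'(x;y)=v'(Ax;Ay)$ for $y\in S(x)$. From $f+t\,v\circ A=(1-ct)f+tp$ we get

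$$\Delta_v(t)=(1-ct)\,\Delta\big(t/(1-ct)\big)$$

for small $t$. It therefore suffices to prove the asymptotic statements below for $\Delta$.

We first recall the first-order result, cf. [5] and [4, Theorem 3.3].

**Lemma 3.1** *For small $t>0$, the function $f+tp$ attains its minimum on $C$. The minimizers $x_t$ are uniformly bounded, and their cluster points as $t\to0+$ lie in $\psi_v$. Moreover $\Delta(t)=o(t)$, so that $\varphi'(Q_\mu;v)=\min_{x\in\psi}v(Ax)$.*

**Proof:** Fix $x\in\psi_v$ and a closed ball $B$ containing $\psi$ in its interior. By compactness, for small $t$ the function $f+tp$ exceeds $f(x)+tp(x)$ on $C\cap\partial B$. By convexity it does so on $C\setminus B$ as well. Thus minimizers exist and lie in $B$.

The inequality $f(x_t)+tp(x_t)\le f(x)+tp(x)$ gives $f(x_t)\to f(x)$ and $p(x_t)\le p(x)$. Hence cluster points lie in $\psi_v$, and $0\ge\Delta(t)/t\ge p(x_t)-p(x)\to0$. □

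The following estimate replaces the Lipschitz stability theorem used in [4]. It does not bound the displacement of the solutions. It only controls those components of the displacement that have a cost at the relevant order.

**Proposition 3.2** *Let $F:\mathbb R^m\to\mathbb R$ be cone superadditive, let $T$ be a polyhedral cone, and let $F'(x;\cdot)\ge0$ on $T$. Put $S=\{y\in T:F'(x;y)=0\}$. For a sublinear function $\pi:\mathbb R^m\to\mathbb R$ and $\alpha>0$, define*

$$\Gamma(t)=\inf_{h\in T}\{\alpha F'(x;h)+R_F(x;h)+t\pi(h)\}.$$

*(a) For small $t>0$, the infimum may be restricted to $h\in S$.*

*(b) Let $\rho>1$, and suppose that $\omega(y)=\lim_{t\to0+}t^{-\rho}R_F(x;ty)$ exists in $[0,\infty]$ for all $y\in S$. Put $\gamma=\inf_S(\omega+\pi)$. Then $\gamma>-\infty$ if and only if $\pi\ge0$ on $\{y\in S:\omega(y)=0\}$. Moreover,*

$$\liminf_{t\to0+}t^{-\rho/(\rho-1)}\,\Gamma(t)\ge\gamma.$$

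**Proof:** Write $\ell=F'(x;\cdot)$ and $R=R_F(x;\cdot)$, and let $M>0$ be a Lipschitz constant of $\pi$. The intersections of $T$ with the cells are finitely many polyhedral cones covering $T$, so we may treat each of them separately. Let $K$ be one of them, generated by finitely many unit vectors $u_i$. Lemma 2.5 applies on $K$. In particular, $K\cap S$ is generated by those $u_i$ with $\ell(u_i)=0$.

(a) Write $h\in K$ as $h=h_0+\sum_{\ell(u_i)>0}\sigma_iu_i$ with $h_0\in K\cap S$ and $\sigma_i\ge0$. By (2.2),

$$\alpha\ell(h)+R(h)+t\pi(h)\ge R(h_0)+t\pi(h_0)+\sum_{\ell(u_i)>0}\sigma_i\big(\alpha\ell(u_i)-tM\big).$$

The last sum is non-negative for all $t$ below a threshold that does not depend on $h$.

(b) If $\omega(y)=0$ and $\pi(y)<0$ for some $y\in S$, then scaling $y$ gives $\gamma=-\infty$, and there is nothing more to prove. Assume from now on that no such $y$ exists.

Let $I$ index the generators of $K\cap S$ with $\omega(u_i)>0$. Let $K_0$ be the cone spanned by the remaining generators of $K\cap S$. We need two facts.

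First,

$$\omega(y+b)\le\omega(y)\qquad(y\in K\cap S,\ b\in K_0).\tag{3.1}$$

Indeed, convexity of $R$ on $K$ gives

$$\omega(y+b)\le\theta^{1-\rho}\omega(y)+(1-\theta)^{1-\rho}\omega(b)\qquad(0<\theta<1).$$

If $b$ is a non-negative multiple of a generator of $K_0$, then $\omega(b)=0$, and we let $\theta\to1$. Adding one generator at a time proves (3.1). Taking $y=0$ shows that $\omega=0$ on $K_0$, and hence $\pi\ge0$ on $K_0$.

Second, there is $\kappa>0$ such that

$$R(\sigma u_i)\ge\kappa\min\{\sigma^\rho,\sigma\}\qquad(\sigma\ge0,\ i\in I).\tag{3.2}$$

For small $\sigma$ this follows from $\omega(u_i)>0$. For the other $\sigma$ it follows because $R(\sigma u_i)/\sigma$ is non-decreasing.

Every point of $K\cap S$ has the form $y+b$ with $y=\sum_{i\in I}\sigma_iu_i$, $\sigma_i\ge0$ and $b\in K_0$. By (2.2), (3.2) and $\pi(b)\ge0$,

$$\omega(y+b)+\pi(y+b)\ge\sum_{i\in I}(\kappa\sigma_i^\rho-M\sigma_i).$$

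The right-hand side is bounded below, so $\gamma>-\infty$.

Now let $t_k\to0+$ and $h_k\in K\cap S$. Put $\delta_k=t_k^{1/(\rho-1)}$, so that $t_k\delta_k=\delta_k^\rho=t_k^{\rho/(\rho-1)}$. In view of (a), it remains to show that

$$D_k:=\delta_k^{-\rho}\big(R(h_k)+t_k\pi(h_k)\big)$$

satisfies $\liminf D_k\ge\gamma$. After passing to a subsequence, we may assume that $D_k$ tends to its lower limit and is bounded above.

Write $h_k=\delta_k(y_k+b_k)$ with $y_k=\sum_{i\in I}\sigma_{ki}u_i$, $\sigma_{ki}\ge0$ and $b_k\in K_0$. Again by (2.2) and (3.2),

$$D_k\ge\delta_k^{-\rho}R(\delta_ky_k)+\pi(y_k+b_k)\ge\sum_{i\in I}\sigma_{ki}\big(\kappa\min\{\sigma_{ki}^{\rho-1},t_k^{-1}\}-M\big).\tag{3.3}$$

For large $k$, each summand is bounded below uniformly in $k$, and it is at least $M\sigma_{ki}$ once $\sigma_{ki}^{\rho-1}\ge2M/\kappa$. So the coefficients $\sigma_{ki}$ are bounded. We may assume that they converge, and then $y_k\to y\in K\cap S$. No bound on $b_k$ is needed.

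For $\theta\in(0,1)$, comparing coefficients shows that $y_k-\theta y\in K$ for large $k$. Thus $R(\delta_ky_k)\ge R(\theta\delta_ky)$ by (2.2). Letting $k\to\infty$ and then $\theta\to1$ gives

$$\liminf_k\delta_k^{-\rho}R(\delta_ky_k)\ge\omega(y).$$

Since $\pi(y_k+b_k)\ge-M\|y_k\|$ and $D_k$ is bounded above, $\omega(y)$ is finite. Finally, (3.3) and (3.1) yield

$$D_k\ge\omega(y)+\pi(y+b_k)-o(1)\ge\omega(y+b_k)+\pi(y+b_k)-o(1)\ge\gamma-o(1).\qquad\square$$

Smooth first-stage data need not be cone superadditive, but they almost dominate their quadratic models. The following elementary fact is in the spirit of Kiselman's work [7] on marginal functions of smooth convex functions.

**Lemma 3.3** *Let $G$ be convex with locally Lipschitz second derivatives, let $H=\nabla^2G(x)$, and let $\varepsilon>0$. Then $R_G(x;h)\ge\frac{1-\varepsilon}2\langle Hh,h\rangle$ for all sufficiently small $h$.*

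**Proof:** Write $h=a+b$ with $a$ in the range of $H$ and $b\in\ker H$. The convex function $R=R_G(x;\cdot)$ satisfies $R(a)=\frac12\langle Ha,a\rangle+O(\|a\|^3)$ and $\nabla R(a)=Ha+O(\|a\|^2)$. Since $\langle Ha,b\rangle=0$,

$$R(h)\ge R(a)+\langle\nabla R(a),b\rangle\ge\tfrac12\langle Ha,a\rangle-O(\|a\|^2\|h\|).$$

Now use that $\langle Ha,a\rangle=\langle Hh,h\rangle$ and that $H$ is positive definite on its range. □

We come to the main result. For $x\in\psi$, $\lambda\in\Lambda$ and $y\in S(x)$, put

$$\omega(x,\lambda;y)=\tfrac12\Big\langle\Big(\nabla^2g(x)+\sum_j\lambda_j\nabla^2g_j(x)\Big)y,y\Big\rangle+Q_\mu''(Ax;Ay).$$

**Theorem 3.4** *Assume (A1)–(A5), and let $\psi(Q_\mu)$ be non-empty and bounded. Then, for every admissible $v$, the limit (1.4) exists in $[-\infty,0]$, and*

$$\varphi''(Q_\mu;v)=\min_{x\in\psi_v}\ \max_{\lambda\in\Lambda}\ \inf_{y\in S(x)}\{\omega(x,\lambda;y)+v'(Ax;Ay)\}.\tag{3.4}$$

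*It is finite if and only if for each $x\in\psi_v$ there is $\lambda\in\Lambda$ such that $v'(Ax;Ay)\ge0$ for all $y\in S(x)$ with $\omega(x,\lambda;y)=0$.*

**Proof:** Denote the infimum in (3.4) by $\gamma(x,\lambda)$.

*Upper estimate.* Choose $t_k\to0+$ realizing $\limsup_{t\to0+}\Delta(t)/t^2$, and multipliers $\lambda^k\ge0$ with

$$\Phi(t_k)=\inf_P\Big(f+t_kp+\sum_j\lambda^k_jg_j\Big).\tag{3.5}$$

We have $\Phi(t_k)\to\Phi(0)$ by Lemma 3.1. Inserting $x^\circ$ in (3.5) shows that $(\lambda^k)$ is bounded, so we may assume $\lambda^k\to\hat\lambda$. Passing to the limit at each point of $P$ and using weak duality gives $\hat\lambda\in\Lambda$.

Let $x\in\psi_v$ and $y\in S(x)$ with $Q_\mu''(Ax;Ay)<\infty$. For large $k$ we have $x+t_ky\in P$ and

$$\lambda_j^kg_j(x+t_ky)\le\tfrac12t_k^2\hat\lambda_j\langle\nabla^2g_j(x)y,y\rangle+o(t_k^2).$$

For active $j$, this follows from $\nabla g_j(x)y\le0$. For inactive $j$, the left-hand side is non-positive and $\hat\lambda_j=0$. Inserting $x+t_ky$ in (3.5) and using $f'(x;y)=0$ gives

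$$\Delta(t_k)\le t_k^2\big(\omega(x,\hat\lambda;y)+p'(x;y)\big)+o(t_k^2).$$

Hence

$$\limsup_{t\to0+}\Delta(t)/t^2\le\gamma(x,\hat\lambda)\qquad\text{for all }x\in\psi_v.\tag{3.6}$$

*Lower estimate.* Now choose $t_k\to0+$ realizing the lower limit. By Lemma 3.1, we may assume that minimizers $x_k$ of $f+t_kp$ on $C$ converge to some $\hat x\in\psi_v$. Put $h_k=x_k-\hat x\in T(\hat x)$.

Fix $\lambda\in\Lambda$ and $\varepsilon\in(0,1)$. Let $G=g+\sum_j\lambda_jg_j$, $L=G+Q_\mu\circ A$ and $H=\nabla^2G(\hat x)$, and define

$$F(\hat x+h)=\nabla g(\hat x)h+\tfrac12\langle Hh,h\rangle+Q_\mu(A\hat x+Ah).$$

By Lemma 2.3 and Theorem 2.4, $F$ is cone superadditive. Moreover, $F'(\hat x;\cdot)=f'(\hat x;\cdot)$, and $F''(\hat x;y)=\omega(\hat x,\lambda;y)$ for $y\in S(\hat x)$.

We use, in turn, feasibility of $x_k$ with complementarity, the inequality $L'(\hat x;h_k)\ge0$, and Lemma 3.3. For large $k$ they give

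$$f(x_k)-f(\hat x)\ge L(x_k)-L(\hat x)\ge R_G(\hat x;h_k)+R_{Q_\mu}(A\hat x;Ah_k)\ge(1-\varepsilon)R_F(\hat x;h_k).$$

Convexity also gives $f(x_k)-f(\hat x)\ge F'(\hat x;h_k)$ and $p(x_k)-p(\hat x)\ge p'(\hat x;h_k)$. Combine the two bounds for $f$ with weights $1-\varepsilon$ and $\varepsilon$. With $\beta=(1-\varepsilon)^2$, we obtain

$$\Delta(t_k)\ge\varepsilon F'(\hat x;h_k)+\beta R_F(\hat x;h_k)+t_kp'(\hat x;h_k)\ge\beta\,\Gamma(t_k/\beta).$$

Here $\Gamma$ is the function of Proposition 3.2 for $T=T(\hat x)$, $\alpha=\varepsilon/\beta$ and $\pi=p'(\hat x;\cdot)$. That proposition, with $\rho=2$, gives $\liminf\Delta(t_k)/t_k^2\ge\gamma(\hat x,\lambda)/\beta$. Letting $\varepsilon\to0$,

$$\liminf_{t\to0+}\Delta(t)/t^2\ge\gamma(\hat x,\lambda)\qquad\text{for all }\lambda\in\Lambda.\tag{3.7}$$

By (3.6) and (3.7), the limit exists and equals $\gamma(\hat x,\hat\lambda)$, and $(\hat x,\hat\lambda)$ is a saddle point of $\gamma$. For each $x$, the function $\gamma(x,\cdot)$ is an infimum of affine functions, so it attains its maximum on the compact set $\Lambda$. This proves (3.4). The finiteness criterion follows from Proposition 3.2(b), applied to the function $F$ associated with each pair $(x,\lambda)$. □

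For a linear-quadratic first stage, the minimization over $x$ is superfluous, and the argument works at every order.

**Theorem 3.5** *Assume (A1)–(A3) and (A4)\*, and let $\psi(Q_\mu)$ be non-empty and bounded. Let $v$ be admissible, $x\in\psi_v$ and $\rho>1$. If $\omega_\rho(y)=\lim_{t\to0+}t^{-\rho}R_f(x;ty)$ exists in $[0,\infty]$ for all $y\in S(x)$, then*

$$\lim_{t\to0+}t^{-\rho/(\rho-1)}\Delta_v(t)=\inf_{y\in S(x)}\{\omega_\rho(y)+v'(Ax;Ay)\}.$$

*In particular, under (A5), every $x\in\psi_v$ satisfies*

$$\varphi''(Q_\mu;v)=\inf_{y\in S(x)}\big\{\tfrac12\langle\nabla^2g(x)y,y\rangle+Q_\mu''(Ax;Ay)+v'(Ax;Ay)\big\}.\tag{3.8}$$

**Proof:** The function $f$ is now cone superadditive. Since $C-x\subset T(x)$ and $p$ is convex, we have $\Delta(t)\ge\Gamma(t)$, where $\Gamma$ is formed with $F=f$, $T=T(x)$, $\alpha=1$ and $\pi=p'(x;\cdot)$. Proposition 3.2(b) gives the lower estimate.

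For the upper estimate, let $y\in S(x)$. The point $x+t^{1/(\rho-1)}y$ lies in $C$ for small $t$. Insert it in $f+tp$. □

Under the hypotheses of [4, Theorem 3.6], we have $\psi_v=\psi$, and (3.8) is the formula proved there. Example 3.7 of [4] shows that (1.4) can be infinite without strong convexity. In that example both sides of (3.8) equal $-\infty$, and Theorem 3.5 with $\rho=3$ recovers the leading term $-\frac13t^{3/2}$.

We now determine exactly which hypotheses are needed in the linear-quadratic case. Consider the condition

(A6) If $x\in\psi$, $y\in S(x)$, $\nabla^2g(x)y=0$ and $Q_\mu''(Ax;Ay)=0$, then $x+\varepsilon y\in\psi$ for small $\varepsilon>0$.

**Theorem 3.6** *Assume (A1)–(A3) and (A4)\*, and let $\psi(Q_\mu)$ be non-empty and bounded.*

*(a) $\varphi''(Q_\mu;v)$ exists in $[-\infty,0]$ for all convex $v$ if and only if (A5) holds.*

*(b) $\varphi''(Q_\mu;v)$ exists and is finite for all convex $v$ if and only if (A5) and (A6) hold.*

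*In both statements, "convex" may be replaced by "admissible" or by "convex piecewise linear".*

**Proof:** Sufficiency for admissible $v$ follows from Theorem 3.4. For (b), note that $x\in\psi_v$ and $x+\varepsilon y\in\psi$ for small $\varepsilon>0$ together imply $v'(Ax;Ay)\ge0$.

For necessity, fix $x\in\psi$ and $y\in S(x)$, and put $\chi=Ax$, $h=Ay$. If $h=0$, then (A5) and (A6) hold trivially at $(x,y)$. So let $h\ne0$. We construct a piecewise linear direction that isolates the ray $\chi+\mathbb R_+h$.

Define

$$G(\zeta)=\inf\{g(x'):x'\in C,\ Ax'=\zeta\},\qquad F=G+Q_\mu.$$

Then $F\ge\varphi(Q_\mu)=F(\chi)$. By Lemma 2.3 and Theorem 2.4, $F$ is $E$-superadditive for some finite $E$, and we may assume $h\in E$. Put

$$v(\chi+w)=-\min\Big\{\frac{\langle e,w\rangle}{\langle e,h\rangle}:e\in E,\ \langle e,h\rangle\ne0\Big\},\qquad\xi(\alpha)=F(\chi+\alpha h)-F(\chi)\quad(\alpha\ge0).$$

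The function $v$ is convex and piecewise linear, and $v(\chi+\alpha h)=-\alpha$.

If $\alpha:=-v(\chi+w)>0$, then $\alpha h$ and $w-\alpha h$ are $E$-conformal. Since $\chi$ minimizes $F$, (2.1) gives

$$F(\chi+w)-F(\chi)\ge\xi(\alpha).\tag{3.9}$$

Points with $v(\chi+w)\ge0$ give no improvement over $\chi$. Consequently, for $t\ge0$,

$$\varphi(Q_\mu+tv)-\varphi(Q_\mu)=\inf_{\alpha\ge0}\{\xi(\alpha)-t\alpha\}=:-\xi^*(t).$$

For small $\alpha$, the point $x+\alpha y$ is feasible, so

$$0\le\xi(\alpha)\le R_f(x;\alpha y)=o(\alpha).\tag{3.10}$$

The value of a convex quadratic program is a convex piecewise linear-quadratic function of its right-hand side [11, Proposition 11.32]. Hence $G(\chi+\alpha h)$ is a convex quadratic polynomial for small $\alpha\ge0$. By (3.10), the linear terms of $\xi$ cancel. Thus there is $a\ge0$ with

$$\xi(\alpha)=a\alpha^2+R_{Q_\mu}(\chi;\alpha h)\qquad\text{for small }\alpha\ge0.\tag{3.11}$$

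Suppose first that $\xi$ vanishes at some $\alpha>0$. Then $R_{Q_\mu}(\chi;\alpha h)=0$ for small $\alpha$, and (A5) and (A6) both hold at $(x,y)$.

Otherwise, (3.9) shows that $v\ge0$ on $A\psi$. Hence $\varphi'(Q_\mu;v)=0$, and existence of $\varphi''(Q_\mu;v)$ means that $\xi^*(t)/t^2\to\beta$ for some $\beta\in[0,\infty]$. We claim that $\xi(\alpha)/\alpha^2\to1/(4\beta)$.

If $\beta'>\beta$, take $t=\alpha/(2\beta')$. For small $\alpha$,

$$\xi(\alpha)\ge t\alpha-\xi^*(t)\ge\alpha^2/(4\beta').$$

If $0<\beta'<\beta$, take for $t$ the right derivative of $\xi$ at $\alpha$. It tends to $0$ with $\alpha$, by (3.10) and convexity. For small $\alpha$,

$$\xi(\alpha)=t\alpha-\xi^*(t)\le t\alpha-\beta't^2\le\alpha^2/(4\beta').$$

This proves the claim, and (3.11) now shows that $Q_\mu''(\chi;h)$ exists. If moreover $\beta<\infty$, then (3.10) gives $f''(x;y)\ge1/(4\beta)>0$. In that case the premise of (A6) fails at $(x,y)$, so (A6) holds there. □

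For histograms, the leading term can be identified without any nondegeneracy assumption.

**Corollary 3.7** *Assume (A1)–(A3) and (A4)\*, let $\psi(Q_\mu)$ be non-empty and bounded, and let $\mu$ have a histogram density. For each admissible $v$, either $\Delta_v(t)=0$ for all small $t>0$, or there are $n\in\{1,\dots,s\}$ and $\kappa>0$ with*

$$\varphi(Q_\mu+tv)=\varphi(Q_\mu)+t\varphi'(Q_\mu;v)-\kappa\,t^{1+1/n}+o(t^{1+1/n}).$$

*For every $s$, each of these values of $n$ occurs.*

**Proof:** Fix $x\in\psi_v$ and put $\pi=p'(x;\cdot)$. If $\pi\ge0$ on $S(x)$, then Proposition 3.2(a) gives $0\ge\Delta(t)\ge\Gamma(t)\ge0$ for small $t$, with $\Gamma$ as in the proof of Theorem 3.5.

Suppose instead that $\pi$ takes a negative value on $S(x)$. By Theorem 2.6(b), for each $y\in S(x)$ the function $R_f(x;ty)$ is a polynomial for small $t\ge0$. Its order of vanishing $N(y)$ at $0$ lies in $\{2,\dots,s+1,\infty\}$. Put

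$$\rho=\max\{N(y):y\in S(x),\ \pi(y)<0\}.$$

If $N(y)=\infty$, then $x+\varepsilon y\in\psi$ for small $\varepsilon$, and so $\pi(y)\ge0$. Hence $\rho\le s+1$.

The limit $\omega_\rho(y)$ exists for all $y\in S(x)$. It vanishes exactly when $N(y)>\rho$, and then $\pi(y)\ge0$. By Proposition 3.2(b), $\inf_{S(x)}(\omega_\rho+\pi)$ is finite. It is negative, as one sees from small multiples of a direction $y$ with $N(y)=\rho$ and $\pi(y)<0$. Theorem 3.5 gives the expansion with $n=\rho-1$.

To realize a given $n$, take $C=[0,1]$, $g(x)=x$, $Ax=(x,0,\dots,0)$, $\tilde Q(t)=|t_1|$ and $v(\chi)=-\chi_1$. Let $\mu$ be uniform on $\{0\le z_n\le\dots\le z_1\le1\}\times[0,1]^{s-n}$. Then $f(x)=f(0)+\frac2{n+1}x^{n+1}$ on $C$, and $\Delta_v(t)=-\frac n{n+1}\,t\,(t/2)^{1/n}$ for small $t$. □

**Example 3.8** A finite second derivative does not require Lipschitz stability of solutions. Take $Q_\mu$ from Example 2.1, $g=0$, $A=I$, $C=\mathbb R^2$ and $v(\chi)=\|\chi\|-\chi_1-\chi_2$. Then $\psi=\{0\}$, and (3.8) gives

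$$\varphi''(Q_\mu;v)=\inf_y\{\tfrac12y_1^2-y_1+\|y\|-y_2\}=-\tfrac12.$$

The infimum is not attained. Any cluster point of $x_t/t$ would attain it, so the perturbed solutions satisfy $\|x_t\|/t\to\infty$.

Theorem 3.4 also covers the example in [4, Remark 3.2], where Lipschitz stability fails because of the curved set $C=\{x:x_2^2\le x_1\}$. There $\Lambda=\{0\}$, and (3.4) gives $\inf_{y_1\ge0}(y_1^2-y_1)=-\frac14$.

**Example 3.9** Convexity alone does not suffice for these results. Replace $Q_\mu$ by the function $Q$ of Example 2.2, and take $g=0$, $A=I$, $C=\mathbb R^2_+$ and $v(\chi)=-\chi_1$. The solution is unique, the analogue of (A5) holds, and the right-hand side of (3.8) equals $-\frac12$. However, inserting $\chi(t)$ gives $\varphi(Q+tv)\le\frac12t^2-t^{11/6}$. Therefore $\varphi''(Q;v)=-\infty$.

**Remark 3.10** Remark 3.9 of [4] poses the problem of verifying Seeger's second-order strong stability condition [13] for two-stage programs. In the form used there, the condition asks, for each $\varepsilon>0$, for $x\in\psi$ and $y\in S(x)$ with the following property. For every sequence $t_k\to0+$ there is a convergent sequence $z_k$ such that $x+t_ky+t_k^2z_k$ is feasible and $\varepsilon t_k^2$-optimal for the perturbed problem for large $k$.

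Under (A4)\* and (A5), this condition holds if and only if $\varphi''(Q_\mu;v)$ is finite. If it is finite, take $x\in\psi_v$, an $\varepsilon/2$-optimal $y$ in (3.8), and $z_k=0$. Conversely, the perturbed objective at such points is at least $\varphi(Q_\mu)+t_k\varphi'(Q_\mu;v)-O(t_k^2)$, so the condition forces $\Delta_v(t_k)\ge-O(t_k^2)$.

**Remark 3.11** The proofs of Theorems 3.4–3.6 use only that $Q_\mu$ is real-valued and cone superadditive. The set $E'$ in Lemma 2.3(c) does not depend on the particular function being minimized. By backward induction, these three theorems therefore extend to multistage programs with deterministic matrices, linear constraints, random right-hand sides and random separable convex costs after the first stage, provided that the cost-to-go functions are real-valued and integrable. This includes (1.1)–(1.3) with a random cost vector $q$.
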